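# Byzantine Selection Without an Organizer: A Matroid Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Byzantine Selection Problem of Constantinescu and Wattenhofer, an organizer draws a random team from $n$ agents, up to $t$ of whom are byzantine and worthless. The goal is to maximize the worst-case expected value. We ask whether the agents can do as well by themselves, even when the byzantine agents form a majority and take part in the draw. The agents have a synchronous broadcast channel and no trusted setup, and they face a static polynomial-time adversary.

If the allowed teams form a matroid, as in the original problem, the agents can match the organizer up to a negligible loss. Assuming trapdoor permutations and collision-resistant hashing, they need $O(n/(n-t))$ rounds, which is constant when, say, 1% of them are honest. With subexponentially secure obfuscation and multiparty computation, constantly many rounds suffice for every $t<n$. Conversely, every other downward-closed family of teams yields instances, with almost half of the agents honest, on which every $r$-round protocol has loss or error $\Omega(1/r)$.

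The protocols rest on an unconditional rounding theorem. Every point of a matroid base polytope is the mean of the greedy basis of a random ranking in which the selection of each agent is independent of how the other agents are ordered.

## 1 Introduction

Classical Athens filled many of its offices by lot. It even built a stone machine for the purpose, the *kleroterion*, so that everyone could watch the draw. A lottery protects against schemers only as long as the schemers do not operate it.

Constantinescu and Wattenhofer [13] recently used a lottery to protect a team against impostors. Their lottery is run by a trusted organizer, and they motivate this centralized problem as the first step toward understanding its decentralized version. This paper takes the second step and determines when the organizer can be removed at no cost.

We begin with two puzzles. Alice, Bob and Carol are worth $6$, $3$ and $2$, and they apply for one seat. Up to two of them are byzantine and in truth worth nothing. An organizer would pick them with probabilities $\frac16,\frac13,\frac12$, which guarantees expected value $1$. The agents can do this alone. Alice and Bob flip a coin over the telephone [5] at odds $1:2$, and whoever refuses to finish forfeits. The winner then plays Carol at even odds. Each honest agent keeps its probability, whatever the other two do.

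In the second puzzle, all three are worth $1$ and they apply for a room. Alice needs the room to herself, while Bob and Carol can share it. An organizer would flip a fair coin between $\{\text{Alice}\}$ and $\{\text{Bob},\text{Carol}\}$, which guarantees $\frac12$. Can the agents do this alone?

They cannot. If Carol quits and the room goes to Alice, then Alice and Carol can conspire against Bob. If it goes to Bob, then Bob and Carol can conspire against Alice. No cleverer rule helps [9]. What separates the two puzzles is that the allowed teams form a matroid only in the first.

**The Problem.** We are given agents with publicly reported values, a family of allowed teams, and a bound $t<n$ on the number of byzantine agents. In [13], the allowed teams are those of size at most $\ell$. The honest agents must agree on an allowed team. A protocol is *lossless* if the expected value of the team's honest members is always at least the organizer's optimum, up to a negligible term.

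For $t<n/2$, secure computation can emulate any efficient organizer [16]. For $t\ge n/2$ it cannot even emulate a fair coin [11], so this is the regime of interest.

**Our Contribution.** We prove a dichotomy.

- For every matroid, there is a lossless protocol with $O(n/(n-t))$ rounds under standard cryptographic assumptions (Theorem 2). Under subexponential assumptions that include obfuscation, there is one with $O(1)$ rounds for all $t<n$ (Theorem 3).
- From every other downward-closed family we build instances that have no lossless protocol with polynomially many rounds, even when the honest fraction is arbitrarily close to $\frac12$ (Theorem 4).

The protocols also protect each agent individually. For any feasible vector of selection probabilities, every honest agent is selected with at least its prescribed probability, up to a negligible term. The key ingredient is a *blind ranking*, which we construct for every matroid (Theorem 1).

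## 2 Related Work

**Byzantine Selection.** Constantinescu and Wattenhofer [13] compute optimal selection probabilities for the cardinality constraint in linear time and then apply dependent rounding. A natural way to decentralize this, or swap rounding for matroids [7], is to play each pairwise rounding step as a duel. The steps depend on one another, however, so the number of rounds grows with $n$.

**Fair Elections and Lotteries.** Our individual guarantee is the *maximin fairness* of Chung, Guo, Lin, Pass and Shi [9]. For one seat, a knockout tournament achieves it in $O(\log n)$ rounds [8, 24]; see also [33]. Kniep and Wattenhofer [21] give logarithmic-round lotteries with weights and several winners.

The published sublogarithmic protocols that we know give up exactness. Chung, Chan, Wen and Shi [8] obtain approximate fairness in $O(\log\log n)$ rounds. Komargodski, Matsuo, Shi and Wu [22] obtain $(1-o(1))$-approximate fairness in $O(\log^* n)$ rounds against coalitions of size $(1-o(1))n$, and they also treat committees. For commit-and-reveal protocols, perfect fairness needs $\Omega(\log n)$ rounds, even against coalitions of size $n^{\varepsilon}$ [8, 20].

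Our protocols are not of the commit-and-reveal form. For any constant honest fraction, Theorem 2 has constantly many rounds and negligible error, and it allows arbitrary probabilities and matroid constraints.

**Impossibility Results.** Cleve [11] showed that an $r$-round coin flip without an honest majority has bias $\Omega(1/r)$. The impossibility in our second puzzle is due to [9]. Wu, Asharov and Shi [32] found the corruption thresholds for game-theoretically fair two-sided coins, and Thyagarajan, Soni and Wu [30] study many-sided ones. Our Theorem 4 is a quantitative adaptation of the arguments in [9, 11], combined with the observation that every non-matroid contains the puzzle.

**Random Rankings.** The weights that we place on rankings are known. They correspond to the Wachspress coordinates of a polytope [31], and they appear in Panzer's Hepp bound [25] and Borinsky's tropical sampling [6]. For one seat they give the Plackett–Luce model, and for $\ell$ seats they induce Sampford's sampling design [28]. What our protocols need is the conditional identity in Theorem 1.

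**Cryptographic Techniques.** Placing random tapes in escrow goes back to [16], and the trade-off between privacy and tolerated dropouts is studied in [17]. Cohen, Haitner, Omri and Rotem [12] use committees to reduce the number of restarts when a constant fraction of the agents is honest. Our authentication by polynomials follows [18]. Obfuscating next-message functions comes from [15], and the puncturing argument from [27]. Theorem 3 uses obfuscation in the spirit of distributed samplers [1].

## 3 Preliminaries

**Matroids and Rankings.** We write $T+i$ for $T\cup\{i\}$ and $x(T)$ for $\sum_{i\in T}x_i$. Consider a matroid on $N$ with rank function $\rho$. Its *base polytope* is the convex hull of the indicator vectors of its bases. It consists of the vectors $x$ with $x(N)=\rho(N)$ and $x(T)\le\rho(T)$ for all $T$. We use standard facts about matroids and submodular minimization from [29].

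A *ranking* $\pi=(\pi_1,\dots,\pi_n)$ is a linear order on $N$. We write $\pi[k]$ for the set of its first $k$ agents, and $\pi_{-i}$ for the order that it induces on $N\setminus\{i\}$. The *greedy basis* $G(\pi)$ consists of the agents that are not spanned by their predecessors.

**Setup.** An instance consists of:

- a set $N$ of $n$ agents, with rational values normalized so that $v_i\in(0,1]$;
- a nonempty downward-closed family $\mathcal F\subseteq 2^N$, given by a membership circuit;
- a threshold $t<n$.

We put $h:=n-t$. The organizer's optimum is
$$\mathrm{OPT}:=\max_{p}\ \min_{|B|\le t}\ \mathbb E_{S\sim p}\big[v(S\setminus B)\big],$$
where $p$ ranges over the distributions on $\mathcal F$.

**Protocols.** The agents communicate in synchronous rounds over an authenticated broadcast channel. They have independent private random tapes and no trusted setup. They run in time polynomial in a security parameter $\kappa$, which is at least the length of the input. *Negligible* means $\kappa^{-\omega(1)}$.

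The adversary is a non-uniform polynomial-time algorithm. It corrupts a set $B$ with $|B|\le t$ at the start. It is *rushing*: in each round it sees the honest messages before sending its own. Each agent $i$ in $H:=N\setminus B$ outputs a team $S_i$.

**Problem Definition.** Fix an adversary. The *error* of a protocol is the probability that the honest agents do not all output the same member of $\mathcal F$. Its *loss* is
$$\max\Big\{0,\ \mathrm{OPT}-\sum_{i\in H}v_i\,\mathbb P(i\in S_i)\Big\}.$$
The protocol is *lossless* if both are negligible for every adversary. It *implements* $x\in[0,1]^N$ if, for every adversary, the error is negligible and $\mathbb P(i\in S_i)\ge x_i-\mathrm{negl}(\kappa)$ for all $i\in H$.

**Assumption A.** The following three tools exist.

1. *Secure computation with abort.* There is a constant $c$ such that every randomized circuit with no inputs and one private output per agent can be efficiently compiled into a $c$-round broadcast protocol with two properties.
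   - For every adversary that leaves some agent honest, there is a simulator that receives only the corrupted agents' outputs and then decides which honest agents receive theirs. The adversary's final state and the honest outputs are jointly computationally indistinguishable from their simulated counterparts.
   - If all agents follow the protocol, with arbitrary tapes, then nobody aborts.
2. *Encryption.* There is a semantically secure public-key encryption scheme without decryption errors.
3. *Proofs.* NP has constant-round public-coin zero-knowledge arguments with perfect completeness and negligible soundness error. They remain zero-knowledge under a polynomial number of parallel executions fixed in advance.

These tools are obtained from error-free enhanced trapdoor permutations and collision-resistant hash functions. See [4, 26] for the first and [2, 3] for the third. Assumption B, which is used only for Theorem 3, is stated in the appendix.

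## 4 Results and Technical Overview

Secure computation lets the agents run any lottery, but the adversary sees its part of the result first and can then force a restart. We therefore want that part to say nothing about whether an honest agent has won. At the same time, any set of agents must be able to finish the selection without the rest.

A ranking reconciles these demands. Every pair of agents holds a secret sharing of which of the two comes first. Any set of agents can then recover its own internal order and select greedily. In a matroid, the absence of others never hurts an agent. A coalition that excludes $i$ learns at most $\pi_{-i}$, so it remains to make $\pi_{-i}$ uninformative.

Call a random ranking *blind for $x$* if, for every $i\in N$ and every order $\tau$ that $\pi_{-i}$ takes with positive probability,
$$\mathbb P\big(i\in G(\pi)\mid \pi_{-i}=\tau\big)=x_i .$$

**Theorem 1.** *For every matroid and every $x$ in its base polytope, there is a random ranking that is blind for $x$. For rational $x$, it can be sampled within total variation distance $2^{-\lambda}$ in time polynomial in $\lambda$ and the input length.*

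With a blind ranking, restarts cost only time. We then make each restart expose at least $h$ byzantine agents.

**Theorem 2.** *Under Assumption A, for every matroid and every $t<n$, each rational $x$ in the base polytope can be implemented in $O(n/(n-t))$ rounds. In particular, every matroid instance has a lossless protocol with that many rounds.*

Obfuscation lets the agents prepare all possible restarts at once.

**Theorem 3.** *Under Assumption B (subexponentially secure obfuscation, puncturable pseudorandom functions, and constant-round computation with identifiable abort), the conclusions of Theorem 2 hold with $O(1)$ rounds for every $t<n$.*

For the converse, say that an instance is *built from* $\mathcal F$ if its agents are a subset of the ground set of $\mathcal F$ together with any number of *unconstrained* agents. A team is allowed if it lies in $\mathcal F$ once the unconstrained agents are removed.

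**Theorem 4.** *Let $\mathcal F$ be downward-closed and not a matroid. There is a constant $k\ge0$ such that, for every $h\ge1$, some instance built from $\mathcal F$ with $n=2h+k+1$ and $t=n-h$ has the following property. If an $r$-round protocol has loss at most $\eta$ and error at most $\delta$ against all efficient adversaries, then*
$$(2k+1)\,\eta+\delta\ \ge\ \frac1{16r+20}.$$

Instances built from a matroid are again matroid instances, and $h/n$ tends to $\frac12$ as $h$ grows in Theorem 4. This gives the dichotomy.

**Corollary 5.** *Under Assumption A, for every fixed $\gamma\in(0,\frac12)$ and every nonempty downward-closed family $\mathcal F$, the following are equivalent.*

1. *$\mathcal F$ is a matroid.*
2. *Every instance built from $\mathcal F$ with $t\le(1-\gamma)n$ has a lossless protocol with $O(1/\gamma)$ rounds.*
3. *Every such instance has a lossless protocol with $\mathrm{poly}(\kappa)$ rounds.*

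## 5 The Case $\ell=1$

With a single seat, blind rankings have a familiar form. Let all $x_i$ be positive, with $\sum_i x_i=1$. Give agent $i$ an independent exponential clock of rate $x_i$, and rank the agents by the times at which their clocks ring.

Agent $i$ comes first with probability $x_i$. Conditioned on this event, memorylessness shows that the other clocks ring in an order with the same distribution as without the conditioning. Hence the event is independent of $\pi_{-i}$.

A coalition of all the other agents may therefore know which of its members is ahead, and still have no information about whether that member beats $i$.

This ranking has probability proportional to $\prod_{k=1}^{n-1}1/(1-x(\pi[k]))$. Each denominator is the slack of a prefix in its rank constraint, and it is this description that generalizes.

## 6 The General Matroid Case

### 6.1 Blind Rankings

Define the *slack* $s(T):=\rho(T)-x(T)\ge 0$. Note that $s(\emptyset)=s(N)=0$.

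**Lemma 6.** *Suppose that $n\ge2$ and that $s(T)>0$ for all $\emptyset\ne T\subsetneq N$. Then the random ranking with probabilities proportional to*
$$w(\pi):=\prod_{k=1}^{n-1}\frac1{s(\pi[k])}$$
*is blind for $x$.*

*Proof.* Fix $i$ and an order $\tau$ of the other agents, with prefixes $\emptyset=T_0\subset\dots\subset T_{n-1}=N\setminus\{i\}$. Put $a_k:=s(T_k)$ and $b_k:=s(T_k+i)$. Then $a_0=b_{n-1}=0$, and all other $a_k$ and $b_k$ are positive.

The rankings with $\pi_{-i}=\tau$ are $\pi^0,\dots,\pi^{n-1}$, where $\pi^k$ places $i$ directly after $T_k$. We have
$$w(\pi^k)=\frac{1}{a_1\cdots a_k\; b_k\cdots b_{n-2}}$$
and
$$\mathbf 1[i\in G(\pi^k)]-x_i=\rho(T_k+i)-\rho(T_k)-x_i=b_k-a_k .$$

Let $u_k:=1/(a_1\cdots a_k\, b_{k+1}\cdots b_{n-2})$ for $0\le k\le n-2$, and let $u_{-1}=u_{n-1}:=0$. Then $w(\pi^k)\,b_k=u_k$ and $w(\pi^k)\,a_k=u_{k-1}$ for all $0\le k\le n-1$. Therefore
$$\sum_{k=0}^{n-1}w(\pi^k)\big(\mathbf 1[i\in G(\pi^k)]-x_i\big)=\sum_{k=0}^{n-1}(u_k-u_{k-1})=0 .$$
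Dividing by $\sum_k w(\pi^k)$ proves the claim. ∎

*Proof of Theorem 1.* We use induction on $n$. For $n=1$ we have $x_i=\rho(\{i\})$, and the only ranking is blind. If Lemma 6 applies, we are done.

Otherwise, $s(T)=0$ for some $\emptyset\neq T\subsetneq N$. Then $x|_T$ lies in the base polytope of the restriction to $T$. Also, $x|_{N\setminus T}$ lies in the base polytope of the contraction by $T$. Indeed, for $U\subseteq N\setminus T$,
$$x(U)=x(U\cup T)-x(T)\le\rho(U\cup T)-\rho(T),$$
with equality for $U=N\setminus T$.

Draw independent blind rankings $\pi'$ and $\pi''$ for these two matroids, and let $\pi$ be $\pi'$ followed by $\pi''$. Then $G(\pi)$ is the union of the two greedy bases. For $i\in T$, knowing $\pi_{-i}$ amounts to knowing $(\pi'_{-i},\pi'')$. Since $\pi''$ is independent of $\pi'$, the conditional probability that $i\in G(\pi)$ is $x_i$. The case $i\notin T$ is symmetric.

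The sampling algorithm is given in Appendix A.1. ∎

### 6.2 Tickets

Let $\lambda\ge n$, and let $\mathbb F$ be the field with $2^\lambda$ elements. For $R\subseteq N$, the circuit $\mathrm{Deal}_R$ works as follows.

1. Sample $\pi$ on $N$ as in Theorem 1.
2. For all $i<j$ in $R$, draw uniform bits $\sigma_{ij},\sigma_{ji}$ subject to $\sigma_{ij}\oplus\sigma_{ji}=\mathbf 1[i\text{ precedes }j]$. View $\sigma_i:=(\sigma_{ij})_j$ as an element of $\mathbb F$.
3. For each $i\in R$, draw a uniform polynomial $P_i$ of degree at most $n$ with $P_i(0)=\sigma_i$. This is the *ticket* of $i$. Also draw an independent uniform $\alpha_i\in\mathbb F\setminus\{0\}$.
4. Give agent $i$ the private output $\big(P_i,\ \alpha_i,\ (P_j(\alpha_i))_{j\in R}\big)$.

In the *opening round*, every agent in $R$ broadcasts its ticket. Agent $i$ accepts $j$ if $j$ broadcast a polynomial of degree at most $n$ with the expected value at $\alpha_i$. It decodes the order on the accepted agents and outputs the greedy independent set for that order. If the decoded relation is not a linear order, it outputs $\emptyset$.

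**Lemma 7.** *Let $\emptyset\ne H\subseteq R$. Suppose that an adversary of unlimited power receives the outputs of $\mathrm{Deal}_R$ for $R\setminus H$ and then decides whether to proceed. Call this event $\mathrm{Go}$. If it proceeds, the agents in $H$ receive their outputs and the opening round is played. Let $e:=3n^32^{-\lambda}$. Then:*

1. *With probability at most $e$, the event $\mathrm{Go}$ occurs and the agents in $H$ fail to output a common allowed team.*
2. *For all $i\in H$, we have $\mathbb P(\mathrm{Go}\text{ and }i\in S_i)\ge x_i\,\mathbb P(\mathrm{Go})-e$.*

*Proof.* At a cost of $2^{-\lambda}$ in either claim, we may assume that $\pi$ is exactly blind.

For an honest $j$, the adversary holds at most $n$ evaluations of $P_j$ at nonzero points. These are independent of $\sigma_j$. For a pair with one honest member it holds a single share, which is a uniform bit. Hence the distribution of its view, given $\pi$, depends only on the order induced on $R\setminus H$. For $i\in H$, that order is a function of $\pi_{-i}$. By blindness,
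$$\mathbb P(\mathrm{Go}\text{ and }i\in G(\pi))=x_i\,\mathbb P(\mathrm{Go}).$$

The honest points $\alpha_i$ are independent of all tickets and of everything that the adversary sees. A false ticket agrees with the true one in at most $n$ points. So, except with probability $n^3/(2^\lambda-1)$, all honest agents accept exactly the set $A\supseteq H$ of agents who broadcast their true tickets.

In that case they all output the greedy independent set of $\pi$ restricted to $A$. An agent $i\in G(\pi)\cap H$ is not spanned by its predecessors in $N$. It is therefore not spanned by its predecessors in $A$, and it is selected. The two error terms sum to at most $e$. ∎

### 6.3 Dealing Without a Dealer

Set $\lambda:=\kappa$. The protocol proceeds in *attempts*, starting with $R=N$. Let $\Pi$ be the $c$-round protocol for $\mathrm{Deal}_R$ from Assumption A, and put $d:=|R|-h$.

To *prove* a statement, an agent gives a zero-knowledge argument to every other member of $R$, in parallel, over the broadcast channel. Missing or malformed keys and challenges are replaced by zero strings. The arguments are public-coin, so everybody can compute every verdict.

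An agent is *exposed* if one of its arguments is rejected or if it fails step 3(b) below. As soon as $h$ or more agents are exposed, the attempt is *abandoned*. The exposed agents are then removed from $R$, and a new attempt starts with fresh randomness.

1. **Keys.** Each $j\in R$ broadcasts a fresh public key $pk_{ji}$ for every $i\in R$.
2. **Escrow.** Each $i\in R$ draws a tape $\omega_i$ for $\Pi$. It splits the tape into Shamir shares, one per member of $R$, so that any $d$ shares reveal nothing and any $d+1$ determine it. It broadcasts the share of each $j$, encrypted under $pk_{ji}$, and proves that it did so. An agent exposed in this step is publicly assigned the all-zero tape.
3. **Execution.** For $q=1,\dots,c$:
   - (a) Each unexposed agent broadcasts its round-$q$ message of $\Pi$. It proves that some tape, sharing and encryption coins explain its ciphertexts and all its messages in $\Pi$ so far. If it is exposed in this step, its message is discarded.
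   - (b) For each exposed $i$ whose tape is not yet public, each unexposed $j$ must broadcast coins that generate $pk_{ji}$. Everybody decrypts the opened shares and interpolates $\omega_i$ from the first $d+1$ of them. Agents exposed in this step keep their round-$q$ message, and their tapes are recovered in the next iteration.
   - (c) Everybody computes the round-$q$ messages of the agents whose tapes are public.
4. **Opening.** The agents take their outputs from $\Pi$ and play the opening round.

**Lemma 8.** *The protocol ends after at most $\lfloor n/h\rfloor$ attempts, each of $O(1)$ rounds. The probability that an attempt reaches step 4 while some honest agent aborts in $\Pi$ is negligible.*

*Proof.* By perfect completeness, honest agents are never exposed. Thus $H\subseteq R$ throughout, and each abandoned attempt removes at least $h$ byzantine agents. There are at most $\lfloor t/h\rfloor+1=\lfloor n/h\rfloor$ attempts.

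In an attempt that is not abandoned, at least $|R|-h+1=d+1$ agents remain unexposed. So step 3(b) always has enough shares.

Every accepted statement was accepted by an honest verifier. Except with negligible probability, all accepted statements are therefore true. Assume this, and consider an agent $i$ whose tape is recovered. Its last accepted statement has a witness, with some tape $\omega$. The opened keys are correctly generated and decryption has no errors, so the recovered tape is $\omega$. This tape explains the earlier messages of $i$, and it generates the later ones.

For an agent whose tape never becomes public, its last accepted statement supplies a tape that explains all its messages. An agent exposed in step 2 follows the all-zero tape throughout. Hence the transcript is an execution of $\Pi$ in which everybody follows the protocol, with the honest agents using their actual tapes. In such an execution nobody aborts. ∎

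**Lemma 9.** *Consider one attempt, after an arbitrary history. Let $\mathrm{Done}$ be the event that it reaches step 4. The probability that $\mathrm{Done}$ occurs without a common allowed output is negligible. Moreover, for all $i\in H$,*
$$\mathbb P(\mathrm{Done}\text{ and }i\in S_i)\ge x_i\,\mathbb P(\mathrm{Done})-\mathrm{negl}(\kappa).$$

*Proof.* Honest agents carry no secrets between attempts, so the history can be given to the adversary as advice. Let $Z$ consist of the adversary's state before step 4 and the indicator of $\mathrm{Done}$. Given $Z$ and the honest outputs of $\Pi$, an efficient test can play step 4 and evaluate all the events in the lemma.

We change the experiment four times. Each change leaves the joint distribution of $Z$ and these outputs computationally indistinguishable. Throughout, honest agents are never treated as exposed.

*First,* we simulate the honest agents' proofs, in one of the $c+1$ proof phases at a time. Within a phase the statements are fixed. The adversary and the honest verifiers together form a single cheating verifier in at most $n^2$ parallel sessions. Zero knowledge therefore applies, with the rest of the experiment acting as the distinguisher.

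*Second,* for all honest $i$ and $j$, we replace the plaintext encrypted under $pk_{ji}$ by zero. These keys are never opened or used for decryption, and the encryption coins are no longer needed as witnesses. So semantic security applies.

*Third,* we replace the shares of honest tapes that are addressed to byzantine agents by shares of the all-zero tape. Since $|R\setminus H|\le d$, this does not change the distribution.

Now the honest tapes are used only to compute honest messages and outputs in $\Pi$. Everything else forms an efficient rushing adversary against $\Pi$. It receives the honest round-$q$ messages, runs steps 3(a)–(c) internally, and returns the resulting messages of $R\setminus H$. It stops if the attempt is abandoned, and it outputs $Z$.

*Fourth,* we replace this adversary by its simulator.

Let $\mathrm{Go}$ be the event that the simulator reports $\mathrm{Done}$ and delivers all honest outputs. This is the situation of Lemma 7. The event that $\mathrm{Done}$ occurs and some honest output is withheld is efficiently testable. By Lemma 8 it has negligible probability in the real experiment, and hence also here. So $\mathrm{Go}$ and $\mathrm{Done}$ differ with negligible probability, and both claims follow from Lemma 7. ∎

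*Proof of Theorem 2.* Exactly one attempt reaches step 4. Averaging Lemma 9 over histories and summing over at most $n$ attempts shows that the protocol implements $x$. Lemma 8 bounds the number of rounds.

It remains to choose $x$. Every allowed team extends to a basis. Hence $\mathrm{OPT}$ is the maximum, over $x$ in the base polytope, of the sum of the $n-t$ smallest products $v_ix_i$. That sum equals
$$\max_{\theta\ge0}\Big(\sum_{i\in N}\min\{v_ix_i,\theta\}-t\theta\Big).$$
So an optimal rational $x$ is found by a linear program with a polynomial-time separation oracle [29]. For the cardinality constraint, the algorithm of [13] can be used instead.

All agents compute the same $x$ deterministically and implement it. The expected honest value is at least $\sum_{i\in H}v_ix_i-\mathrm{negl}(\kappa)\ge\mathrm{OPT}-\mathrm{negl}(\kappa)$. ∎

## 7 The Non-Matroid Case

A nonempty downward-closed family is a matroid if and only if the augmentation axiom holds for all members $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$ [29, Section 39.1]. Thus, if $\mathcal F$ is not a matroid, there are a set $K$ and distinct $a,b,c\notin K$ with
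$$K+a\in\mathcal F,\qquad K+b+c\in\mathcal F,\qquad K+a+b\notin\mathcal F,\qquad K+a+c\notin\mathcal F .$$
Once $K$ is selected, this is our second puzzle.

*Proof of Theorem 4.* Let $k:=|K|$. Take the agents $K\cup\{a,b,c\}$ and two disjoint sets $D_b,D_c$ of $h-1$ unconstrained agents each. Give value $1$ to $a,b,c$ and value $\frac12$ to everyone else.

The organizer can select $K\cup D_b\cup D_c$ and flip a fair coin between $\{a\}$ and $\{b,c\}$. Every agent then contributes $\frac12$ in expectation, so $\mathrm{OPT}\ge h/2$.

Partition the agents into
$$V_a:=K+a,\qquad V_b:=D_b+b,\qquad V_c:=D_c+c .$$
Put $\varepsilon:=(2k+1)\eta+\delta$. We may assume that $\varepsilon\le\frac12$. Say that $i$ *wins* if $i\in S_i$.

**What the protocol guarantees.** Whenever $h$ agents follow the protocol, the winners among them have expected total value at least $h/2-\eta$. This holds because we may regard all other agents as corrupted. Apply it to $D_b$ or $D_c$ together with one more agent. If that agent is $a$, $b$ or $c$, it wins with probability at least $\frac12-\eta$. If it lies in $K$, it wins with probability at least $1-2\eta$. We obtain two facts, which also hold with $b$ and $c$ exchanged.

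- **(i)** If $V_b$ follows the protocol, then $b$ wins with probability at least $\frac12-\varepsilon$.
- **(ii)** If $V_a\cup V_b$ follows the protocol, then $b$ wins with probability at most $\frac12+\varepsilon$.

To see (ii), note that with probability at least $\frac12-\eta-2k\eta-\delta=\frac12-\varepsilon$, all of $V_a$ wins and the honest agents output a common allowed team. That team cannot contain $b$.

**Dropping out.** Fix everybody's tapes. For $0\le q\le r$, let $X_q$ indicate that $b$ wins when $V_c$ falls silent after round $q$ and all others follow the protocol. Likewise, let $Y_q$ indicate that $c$ wins when $V_b$ falls silent after round $q$. We take expectations over the tapes. By (i) and (ii), all these variables have mean within $\varepsilon$ of $\frac12$. We now track $\mathbb E[X_qY_q]$.

**At the end,** $X_r$ and $Y_r$ describe the fully honest execution. With probability at least $\frac12-\varepsilon$, this execution has a common allowed output that contains $V_a$, and then $X_r=Y_r=0$. By inclusion–exclusion,
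$$\mathbb E[X_rY_r]\ge 2\left(\tfrac12-\varepsilon\right)-\left(\tfrac12+\varepsilon\right)=\tfrac12-3\varepsilon. \tag{1}$$

**At the start,** $X_0$ depends only on the tapes of $V_a\cup V_b$, and $Y_0$ only on those of $V_a\cup V_c$. Given the tapes $\omega$ of $V_a$, they are independent. Call their conditional means $\varphi(\omega)$ and $\psi(\omega)$. An adversary that corrupts $V_a\cup V_c$ can use any fixed $\omega$. So (i) gives $\varphi(\omega)\ge\frac12-\varepsilon$ for every $\omega$. Therefore
$$\mathbb E[X_0Y_0]=\mathbb E\big[(\varphi-\tfrac12+\varepsilon)\,\psi\big]+(\tfrac12-\varepsilon)\,\mathbb E[\psi]\le 2\varepsilon+\tfrac14. \tag{2}$$

**In between,** fix $q<r$. Corrupt $V_a\cup V_b$, a set of exactly $t$ agents, and follow the protocol through round $q$. After seeing the round-$(q+1)$ messages of $V_c$, the adversary can compute $X_{q+1}$ by running its own agents to the end. If $X_{q+1}=1$, then $V_b$ falls silent at once. Otherwise $V_b$ falls silent after round $q+1$. The agents in $V_a$ keep following the protocol.

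The indicator that $c$ wins is then $Y_{q+1}-X_{q+1}(Y_{q+1}-Y_q)$. Its mean is at least $\frac12-\varepsilon$ by (i), so
$$\mathbb E\big[X_{q+1}(Y_{q+1}-Y_q)\big]\le2\varepsilon .$$

Similarly, corrupt $V_a\cup V_c$ and compute $Y_q$ after round $q$. Silence $V_c$ at once if $Y_q=1$, and one round later otherwise. The indicator that $b$ wins is $X_{q+1}-Y_q(X_{q+1}-X_q)$, so
$$\mathbb E\big[Y_q(X_{q+1}-X_q)\big]\le2\varepsilon .$$

Adding the two bounds gives $\mathbb E[X_{q+1}Y_{q+1}]-\mathbb E[X_qY_q]\le4\varepsilon$. Together with (1) and (2), this yields
$$\tfrac12-3\varepsilon\le\tfrac14+2\varepsilon+4r\varepsilon,$$
that is, $\varepsilon\ge1/(16r+20)$. All the adversaries used are efficient, since they run each corrupted agent's program at most twice. ∎

## 8 Conclusion and Future Work

Against a byzantine majority, and under standard cryptographic assumptions, matroids are exactly the constraints for which the organizer of a selection can always be removed at negligible cost. A constant honest fraction then suffices to remove it in constantly many rounds.

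We have not shown that constantly many rounds suffice for $t=n-1$ without obfuscation, and this is the main question left open. Our protocols run in polynomial time but use generic tools, so a practical way to deal the tickets would also be valuable. Finally, we assumed synchronous broadcast. It would be interesting to know which guarantees survive in weaker networks.

## A Omitted Proofs

### A.1 Sampling a Blind Ranking

The slack $s$ is submodular. We can therefore find a proper nonempty set of slack zero, if there is one, in polynomial time: for each pair $(i,j)$, minimize $s$ over the sets that contain $i$ but not $j$. Following the induction in Section 6.1, it suffices to sample the ranking of Lemma 6 within distance $2^{-\lambda}/n$.

Fix one agent $o$, and work in the space $\{y\in\mathbb R^N:y_o=0\}$. Define
$$g(y):=\max_{S\text{ a basis}}y(S)-\langle x,y\rangle,\qquad Q:=\{y:g(y)\le1\}.$$
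The function $g$ is convex and is computed by the greedy algorithm. If $\pi$ sorts $y$ in decreasing order, then $G(\pi)$ attains the maximum. Summation by parts gives
$$g(y)=\sum_{k=1}^{n-1}s(\pi[k])\,\big(y_{\pi_k}-y_{\pi_{k+1}}\big).$$

The map from $y$ to these $n-1$ gaps is unimodular. Hence the part of $Q$ that is sorted by $\pi$ is a simplex of volume $w(\pi)/(n-1)!$. Sorting a uniform point of $Q$ therefore produces exactly the ranking of Lemma 6.

Let $D$ be a common denominator of $x$. Every proper nonempty set has slack between $1/D$ and $n$. So $Q$ contains the cube of radius $1/(2n)$ around the origin, and it lies in the cube of radius $D$.

We now use the standard sampling theorem for convex bodies [14, 23], applied after ellipsoidal rounding. Given a membership oracle and concentric inner and outer balls, it samples within total variation distance $\zeta$ of the uniform distribution. Its running time is polynomial in the dimension, in the logarithm of the ratio of the radii, and in $\log(1/\zeta)$. Taking $\zeta=2^{-\lambda}/n$ completes the proof of Theorem 1. ∎

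### A.2 Proof of Theorem 3

**Assumption B.** For some $\beta>0$, the following tools exist with distinguishing advantage at most $2^{-\lambda^\beta}$ against polynomial-size adversaries, for all sufficiently large security parameters $\lambda$.

1. *Indistinguishability obfuscation* with perfect correctness. Obfuscations of two circuits of equal size that compute the same function are indistinguishable.
2. *A puncturable pseudorandom function* $F$. A key punctured at one input evaluates $F$ everywhere else, while the value at that input remains pseudorandom.
3. *Secure computation with identifiable abort* in a constant number $c$ of broadcast rounds. Security is defined as in Assumption A, except that the simulator must either deliver all honest outputs or name the same corrupted agent to all honest agents.

These are the subexponential versions of the primitives in [19], [27] and [10].

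**The protocol.** Put $\lambda:=\kappa^{\lceil2/\beta\rceil}$, where we may assume that $\beta\le1$. For each nonempty $R\subseteq N$, let $\Pi_R$ compute $\mathrm{Deal}_R$ among $R$ with identifiable abort. Agent $i$ draws a key $k_i$ and uses $F(k_i,R)$ as its tape in $\Pi_R$.

In round $q=1,\dots,c$, agent $i$ broadcasts an obfuscation of the following circuit. On input $R\ni i$, the circuit evaluates at $R$ all circuits that members of $R$ broadcast in earlier rounds. It treats the results as the transcript of $\Pi_R$ so far, and returns the round-$q$ message of $i$. On other inputs it returns $\bot$.

Missing, malformed or oversized circuits count as constantly $\bot$. Circuits are padded to accommodate the modifications made below. Their size grows polynomially in each of constantly many rounds, so it remains polynomial.

Each agent now performs the restarts locally. Starting from $R=N$, it computes its own output in $\Pi_R$. If that output names another agent $j\in R$, it removes $j$ from $R$ and repeats. If it obtains a ticket, it uses this output in the opening round, which is round $c+1$. In any other case it outputs $\emptyset$. This local walk takes at most $n$ steps.

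**One fixed set.** Fix an adversary and a set $R\supseteq H$. We modify the honest circuits one at a time, in order of rounds. Each new circuit uses the key punctured at $R$ and has its answer on input $R$ hardwired. This preserves the function computed, so each change is indistinguishable. Next, we replace each honest tape $F(k_i,R)$ by a uniform string, using the security of $F$.

In the resulting experiment, the honest agents run $\Pi_R$ with truly random tapes. Everything else forms an efficient rushing adversary against $\Pi_R$. This adversary holds the punctured keys, wraps the honest messages into circuits, and evaluates the byzantine circuits at $R$. It can also compute the honest outputs of every $\Pi_{R'}$ with $R'\ne R$. We replace it by its simulator. The total distinguishing advantage over all these changes is $O(n)\,2^{-\kappa^2}$.

Let $\mathrm{Reach}_R$ be the event that all honest walks coincide up to and including a visit to $R$. It depends only on the instances $R'\supsetneq R$, so it can be made part of the adversary's final state. Let $\mathrm{Go}_R$ be the event that $\mathrm{Reach}_R$ occurs and all honest agents obtain tickets in $\Pi_R$.

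In the simulated experiment, Lemma 7 applies to $\mathrm{Go}_R$. Moreover, if $\mathrm{Reach}_R$ occurs without $\mathrm{Go}_R$, then all honest agents name the same byzantine agent. Hence the real execution satisfies the following with $e':=O(n^3)\,2^{-\kappa^2}$.

- With probability at most $e'$, the event $\mathrm{Reach}_R$ occurs and the honest agents neither all obtain tickets nor all name the same byzantine agent.
- With probability at most $e'$, the event $\mathrm{Go}_R$ occurs and the honest agents do not output a common allowed team.
- For each $i\in H$, we have $\mathbb P(\mathrm{Go}_R\text{ and }i\in S_i)\ge x_i\,\mathbb P(\mathrm{Go}_R)-e'$.

These bounds hold uniformly over $R$, because a non-uniform reduction can be given the worst $R$ as advice.

**All sets.** The events $\mathrm{Go}_R$ are pairwise disjoint. By the first bound, one of them occurs except with probability $2^ne'$. Summing the other two bounds over $R$ shows that the error is at most $2^{n+1}e'$, and that $\mathbb P(i\in S_i)\ge x_i-2^{n+1}e'$ for all $i\in H$. Since $n\le\kappa$, the quantity $2^{n+1}e'$ is negligible.

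The protocol therefore implements $x$ in $c+1$ rounds. Choosing $x$ as in the proof of Theorem 2 makes it lossless. ∎
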